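# Honest Inference on the Extreme Value Index of Sign-Regular Tails: A Trichotomy of Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-bias estimators of a positive extreme value index (EVI) leave a residual bias that their standard errors ignore. We determine how short a confidence interval can be when it must allow for a bias of unknown size. The assumption is qualitative: above a given threshold, the Hankel minors of the survival function of $\log X$ do not change sign, at each order up to a given $m\ge3$. The signs themselves are unknown. For independent data we construct a confidence set that is valid over this class at every sample size.

Suppose that the tail has an expansion $\sum_{i\le m}a_ix^{-\alpha_i}$ with increasing exponents and non-zero coefficients, and put $r_n=n^{-(\alpha_{m-1}-\alpha_1)/(2\alpha_{m-1}-\alpha_1)}$. The resulting interval for the EVI has length $O_p(r_n)$ if $a_2,\dots,a_m$ include both signs, and $O_p(\sqrt{r_n})$ if they are all negative. Under a smoothness and non-degeneracy condition, no valid interval improves on these orders, and no non-trivial upper confidence bound exists if all the coefficients are positive. For log-quantiles at tail probability $n^{-\theta}$, $\theta>1$, the three orders are $r_n\log n$, $r_n\log^2n$ and infinity. The Fréchet, Burr, generalized Pareto and half-$t$ models fall in the first case for every $m$ and every threshold.

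## 1. Introduction and theoretical framework

The extreme value index (EVI) $\xi$ governs extrapolation beyond the range of a heavy-tailed sample. Its classical estimator, due to Hill (1975), is biased at any threshold of practical use. Reduced-bias (RB) estimators remove the leading term of this bias (Feuerverger and Hall, 1999; Caeiro et al., 2005).

Henriques-Rodrigues, Caeiro and Gomes (2026) apply nonlinear corrections to power means and Lehmer means of the log-excesses, in order to act on the next term as well. They point out that each further correction needs more tail parameters, and that the gain depends on the signs of the bias terms. Their case study shows why the residual bias matters. Two of their estimates from the same sample are $0.475$ and $0.565$, with standard errors $0.013$ and $0.009$.

A confidence interval is called *honest* over a class of models if it has its nominal coverage throughout the class. The following constructions all rest on quantitative information about the tail.

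- Drees (2001) and Sasaki and Wang (2024) use an envelope for the bias.
- Carpentier and Kim (2014) show that honest intervals cannot adapt to the second-order parameter $\rho$ over full envelope classes. After removing part of the model, and given the envelope constant, they attain the rate $n^{\rho/(1-2\rho)}$ of the Hill estimator up to logarithms.
- Zhou (2026) projects out bias terms and obtains asymptotically honest sets. A range for $\rho$ and a bound on the exponent of the remainder must be supplied, and the rate does not adapt to $\rho$.

The objective of this paper is to find what can be achieved from constancy of signs alone. The assumption is sign regularity of order $m$, defined in (1) below. It involves no bound on any coefficient or exponent. At each regular model, in the sense of Section 1.1, the optimal length of an honest interval has the following exact order.

| Signs of $a_2,\dots,a_m$ in (2) | EVI | Log-quantile at $n^{-\theta}$, $\theta>1$ |
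|---|---|---|
| mixed | $r_n$ | $r_n\log n$ |
| all negative | $\sqrt{r_n}$ | $r_n\log^2 n$ |
| all positive | $\infty$ | $\infty$ |

One confidence set attains all the finite entries, without knowing the signs or the exponents. For the usual heavy-tailed models, $m=3$ gives the optimal rate of the Hill estimator and $m=4$ gives that of the RB estimators above. Larger values of $m$ give faster rates, with exponents tending to $1/2$.

Several classical ideas are used. Intersecting distribution-free bands with a shape constraint goes back to Donoho (1988) and Hengartner and Stark (1995). Dümbgen (2003) showed that such bands can adapt, and the benchmark at an individual model follows Cai et al. (2013). Our estimators apply the method of Prony, Hadamard and Rutishauser for locating poles (Henrici, 1974, Ch. 7). Lemma 3.4 is a finite-order version of the pole removal of Aissen et al. (1952). The lower bounds alter the tail beyond a high level, as in Hall and Welsh (1984), by a quadrature rule with one free node (Karlin and Studden, 1966).

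### 1.1 Background and theoretical framework

Let $X_1,\dots,X_n$ be independent with continuous distribution function $F$. We assume that $U_F(t)=F^{\leftarrow}(1-1/t)$ is regularly varying with index $\xi=\xi(F)\in(0,\infty)$. For a fixed $\theta>1$, put

$$S(y)=S_F(y)=1-F(e^y),\qquad S(u\mid T)=\frac{S(T+u)}{S(T)},\qquad Q_n(F)=\log U_F(n^\theta).$$

Fix $t_0\in\mathbb R$ and $m\ge3$. The class $\mathcal S_m$ consists of all such $F$ for which there are signs $s_1=1$ and $s_2,\dots,s_m\in\{-1,1\}$ with

$$s_1\cdots s_j\det\big[S(t_0+x_a+y_b)\big]_{a,b=1}^j\ge0,\qquad 1\le j\le m,\tag{1}$$

whenever $0\le x_1<\dots<x_j$ and $0\le y_1<\dots<y_j$. This is sign regularity in the sense of Karlin (1968). For $j=2$ it says that the log-log plot of the tail is convex or concave. Theorem 3.3 shows that the higher orders fix the sign of the bias left by successive corrections.

Coverage will hold on all of $\mathcal S_m$. Lengths are evaluated at models with a Hall–Welsh expansion of order $m$,

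$$S(y)=\sum_{i=1}^ma_ie^{-\alpha_iy}+o(e^{-\alpha_my}),\qquad 1/\xi=\alpha_1<\dots<\alpha_m,\quad a_i\ne0.\tag{2}$$

We call $F$ *positive*, *negative* or *mixed* according as $a_2,\dots,a_m$ are all positive, all negative, or neither. Put $\kappa=1$ in the mixed case and $\kappa=2$ in the negative case. We also write

$$r_n=n^{-\frac{\alpha_{m-1}-\alpha_1}{2\alpha_{m-1}-\alpha_1}},\qquad \eta(T)=e^{-(\alpha_{m-1}-\alpha_1)T},\qquad w_i(T)=\frac{a_ie^{-\alpha_iT}}{S(T)}.$$

As $T\to\infty$, we have $w_1\to1$, $w_{i+1}=o(w_i)$ and $|w_{m-1}|\asymp\eta$.

For a smooth function $f$, let $W_j[f]=\det[f^{(a+b)}]_{0\le a,b<j}$ and $W_0=1$. Jacobi's determinant identity gives, wherever $W_j\neq0$,

$$(\log|W_j|)''=W_{j-1}W_{j+1}/W_j^2.\tag{3}$$

We call $F$ *regular* if $S\in C^{2m-2}[t_0,\infty)$, expansion (2) can be differentiated termwise $2m-2$ times, and $W_1[S],\dots,W_m[S]$ have no zero in $[t_0,\infty)$. The last requirement follows from the others when $t_0$ is large enough (Proposition 3.1). Regularity is needed only for the lower bounds.

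Section 2 introduces nonlinear Lehmer-type estimators, and Section 3 studies their bias under (1). The confidence set and its optimality are treated in Section 4. Section 5 covers the standard models, and Section 6 concludes.

## 2. Classical and nonlinear classes of EVI-estimators

### 2.1 Generalized means of the log-excesses

With $X_{1:n}\le\dots\le X_{n:n}$ the order statistics, let

$$\hat c_p=\frac1{p!\,k}\sum_{i=1}^k(\log X_{n-i+1:n}-\log X_{n-k:n})^p,\qquad p=0,1,\dots$$

The Hill estimator is $\hat c_1$. The power mean estimator of Gomes and Martins (2001) is $\hat c_p^{1/p}$, and the Lehmer estimator of Penalva et al. (2020) is $\hat c_p/\hat c_{p-1}$. Each fits a single geometric sequence $\xi^p$ to $(\hat c_p)$. We shall fit a sum of several.

### 2.2 Nonlinear Lehmer-type estimators

For a real sequence $c=(c_p)_{p\ge0}$, put $(\mathsf Ec)_p=c_{p+1}$ and $\lambda(c)=\limsup|c_p|^{1/p}$. A *fit of order $j$* to $c$ consists of distinct nodes $\mu_i>0$ and weights $v_i\ne0$ such that $c_p=\sum_{i\le j}v_i\mu_i^p$ for $0\le p<2j$. In that case

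$$H_j:=\det[c_{a+b}]_{0\le a,b<j}=\prod_iv_i\prod_{i<l}(\mu_i-\mu_l)^2\ne0.\tag{4}$$

The fit is unique, because $P(x)=\prod_i(x-\mu_i)$ is determined by the linear equations $(P(\mathsf E)c)_b=0$, $b<j$.

We define $\hat\xi_j(k)$ as the largest node of the fit of order $j$ to $\hat c$, and as $\hat c_1$ if there is no such fit.

**Lemma 2.1.** *Let $\lambda_1,\dots,\lambda_j$ be distinct and positive. There are $\delta_0,C_0>0$ with the following property. If the $w_i$ are non-zero and*

$$\max_{p<2j}\Big|c_p-\sum_iw_i\lambda_i^p\Big|\le\varepsilon\le\delta_0\min_i|w_i|,$$

*then $c$ has a fit of order $j$ with $|v_i-w_i|+|w_i||\mu_i-\lambda_i|\le C_0\varepsilon$. The $v_i$ have the signs of the $w_i$, and the $\mu_i$ are ordered as the $\lambda_i$.*

*Proof.* In the unknowns $y_i=v_i-w_i$ and $z_i=v_i(\mu_i-\lambda_i)$, the equations are

$$\sum_i(y_i\lambda_i^p+pz_i\lambda_i^{p-1})+\sum_i\sum_{l=2}^p\binom pl\lambda_i^{p-l}\frac{z_i^l}{(w_i+y_i)^{l-1}}=c_p-\sum_iw_i\lambda_i^p .$$

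The linear part is a fixed confluent Vandermonde matrix, so it is invertible. On a ball of radius $C\varepsilon$, the nonlinear part vanishes at the origin and has Lipschitz constant $O(C\delta_0)$. Take $C$ large and then $\delta_0$ small, and apply the contraction principle. ∎

**Theorem 2.2.** *Assume (2), let $j<m$, and put $A_i(t)=(a_i/a_1)(a_1t)^{1-\alpha_i/\alpha_1}$. If $k/n\to0$ and $\sqrt k\,|A_j(n/k)|\to\infty$, then*

$$\hat\xi_j(k)=\xi+\frac{\sigma_j}{\sqrt k}Z_k+\pi_j(1/\alpha_{j+1})A_{j+1}(n/k)(1+o_p(1)),$$

*where $Z_k$ is asymptotically standard normal and*

$$\pi_j(x)=(x-\xi)\prod_{i=2}^j\Big(\frac{x-1/\alpha_i}{\xi-1/\alpha_i}\Big)^2.$$

*Here $\sigma_j^2$ is the sum of the squared coefficients of the polynomial $z\mapsto\pi_j(\xi-\xi z)$.*

*Proof.* Given $T=\log X_{n-k:n}$, the unordered log-excesses are independent with survival function $S(\cdot\mid T)$. Also $w_i(T)=A_i(n/k)(1+o_p(1))$. The conditional mean of $\hat c_p$ is $\sum_{i\le j+1}w_i\alpha_i^{-p}+o(w_{j+1})$, and all conditional moments converge to those of an exponential law with mean $\xi$.

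Lemma 2.1 therefore applies with $\lambda_i=1/\alpha_i$ and $\varepsilon=O_p(|w_{j+1}|+k^{-1/2})=o_p(w_j)$. Since $\pi_j$ has degree $2j-1$,

$$(\pi_j(\mathsf E)\hat c)_0=\sum_iv_i\pi_j(\mu_i)=\hat\xi_j(k)-\xi+o_p(\varepsilon).$$

The left side is an average over the log-excesses $V$, with conditional mean $\pi_j(1/\alpha_{j+1})w_{j+1}(1+o(1))$. The substitution $x^p\mapsto V^p/p!$ turns $(1-x/\xi)^l$ into the Laguerre polynomial $L_l(V/\xi)$. These polynomials are orthonormal under the limiting law, so Lyapunov's theorem completes the proof. ∎

**Remark 2.3.** With $j=m-2$ and $k\asymp r_n^{-2}$, the error is $O_p(r_n)$ whatever the signs in (2). The signs decide whether this accuracy can be guaranteed from the data.

## 3. Bias reduction under sign regularity

### 3.1 A criterion for sign regularity

We use Pólya's theorem (Karlin and Studden, 1966, Ch. XI). Suppose that the Wronskians of $(f_1,\dots,f_i)$, $i\le j$, have no zero on an interval. Then $\det[f_a(x_b)]$ has the strict sign of the last Wronskian for $x_1\le\dots\le x_j$, repeated points being read as successive derivatives.

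**Proposition 3.1.** *(i) If $f\in C^{2m-2}(J)$ and $s_1\cdots s_jW_j[f]>0$ on an interval $J$ for all $j\le m$, then $s_1\cdots s_j\det[f(x_a+y_b)]>0$ for increasing arguments whose sums lie in $J$.*

*(ii) If (2) can be differentiated $2m-2$ times, then $W_j[S]$ eventually has the sign of $a_1\cdots a_j$ for $j\le m$, and $W_{m-1}'/W_{m-1}\to-\sum_{i<m}\alpha_i$.*

*In particular, a regular $F$ belongs to $\mathcal S_m$, with $s_i=\operatorname{sign}a_i$.*

*Proof.* (i) Pólya's theorem, applied to the functions $x\mapsto f^{(b)}(x+y)$, gives the signs of the determinants $\det[f^{(b)}(x_a+y)]$. These are the Wronskians of the functions $y\mapsto f(x_a+y)$. Apply the theorem again.

(ii) Apply Lemma 2.1 to $c_p=(-1)^pS^{(p)}(y)$ with $\lambda_i=\alpha_i$, and use (4). For $j=m$ the term $c_{2m-1}$ does not enter (4) and can be chosen freely. The values of $W_{m-1}$ and $W'_{m-1}$ at $y$ depend only on $c_0,\dots,c_{2m-3}$. They thus agree with those of the fitted sum $\sum_{i<m}v_ie^{-\mu_iu}$ at $u=0$, for which their ratio is $-\sum_i\mu_i$. ∎

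### 3.2 The sign of the residual bias

We say that a sequence $c$ *has signature* $(s_1,\dots,s_m)$ if

$$s_1\cdots s_j\det[c_{a+b_l}]_{0\le a<j,\;1\le l\le j}\ge0\qquad\text{for } j\le m,\quad 0\le b_1<\dots<b_j.$$

Shifts preserve a signature, and replacing $c$ by $-c$ reverses every $s_i$. Under (1), the sequence $(S(T+p))_p$ has signature $(s_i)$ for each $T\ge t_0$, and its growth rate $\lambda$ is $e^{-1/\xi}$.

**Lemma 3.2.** *Let $c$ have signature $(s_1,\dots,s_m)$ and a fit of order $j<m$. Then*

$$s_{j+1}\Big(c_p-\sum_iv_i\mu_i^p\Big)\ge0\qquad\text{for all }p.$$

*If $c\ge0$ and the largest node $\mu_1$ has positive weight, then $s_{j+1}(\lambda(c)-\mu_1)\ge0$.*

*Proof.* Let $P(x)=\prod_i(x-\mu_i)$. For $N\ge j$, the determinant with columns $0,\dots,j-1,N$ equals $H_j\,(P(\mathsf E)c)_N$. Hence $s_{j+1}P(\mathsf E)c\ge0$.

The sequence $\Delta_p=s_{j+1}(c_p-\sum_iv_i\mu_i^p)$ thus satisfies $P(\mathsf E)\Delta\ge0$ and vanishes for $p<j$. If $g_0=0$ and $(\mathsf E-\mu)g\ge0$ with $\mu>0$, then $g\ge0$. Removing the factors of $P$ one at a time gives $\Delta\ge0$. The last assertion follows as $p\to\infty$. ∎

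**Theorem 3.3.** *Let $F\in\mathcal S_m$, $T\ge t_0$ and $j<m$, and put $c_p=\mathbb E[(\log X-T)^p\mid X>e^T]/p!$. Suppose that $c$ has a fit of order $j$ whose largest node $\xi_j(T)$ has positive weight. Then $s_{j+1}(\xi-\xi_j(T))\ge0$.*

*Proof.* Let $\nu_0$ be the unit mass at $0$, and let $\nu_a(du)=u^{a-1}du/(a-1)!$ on $(0,\infty)$ for $a\ge1$. Then

$$c_{a+b}=\iint S(u+v\mid T)\,\nu_a(du)\,\nu_b(dv).$$

The densities of the $\nu_a$ with respect to $\nu_0+\nu_1$ form a totally positive kernel in $(a,u)$. By the integral Cauchy–Binet formula, $c$ has signature $(s_i)$. The series $\sum_pc_pz^p=\mathbb E[(Xe^{-T})^z\mid X>e^T]$ has radius of convergence $1/\xi$, so $\lambda(c)=\xi$. Apply Lemma 3.2. ∎

If $s_{m-1}\ne s_m$, the last two corrections therefore enclose $\xi$. If $s_{m-1}=s_m$, they err on the same side, and further inequalities are needed.

### 3.3 Stability of the EVI

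The ratios of a log-convex sequence increase. Consequently,

$$g\ge0,\quad g_{p+1}^2\le g_pg_{p+2}\ \text{ for all }p,\quad \lambda(g)\le\lambda\qquad\Longrightarrow\qquad(\lambda-\mathsf E)g\ge0.\tag{5}$$

**Lemma 3.4.** *(i) If $c$ has signature $(s_1,\dots,s_q)$, $q\ge2$, and $\lambda=\lambda(c)<\infty$, then $c'=(\mathsf E-\lambda)c$ has signature $(-s_2,\dots,-s_q)$, and $\lambda(c')\le\lambda$.*

*(ii) If $g$ has signature $(1,\dots,1)$ of length $q$, then $\pi(\mathsf E)^2g\ge0$ for every real polynomial $\pi$ of degree less than $q$.*

*Proof.* (i) We may assume that $s_1=1$ and $c\not\equiv0$. The determinants of order two show that $c$ is either eventually positive, with $c_{p+1}/c_p\to\lambda$, or eventually zero.

In the first case, take the columns $b_1,\dots,b_j,N$, divide the last by $c_N$, and let $N\to\infty$. That column tends to $(\lambda^a)_a$. Subtracting from each row $\lambda$ times the preceding one turns the determinant into $(-1)^j\det[c'_{a+b_l}]$, which gives the required sign.

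In the second case $\lambda=0$. The same argument works with $N$ the index of the last non-zero term, provided $b_j<N$. If $b_j\ge N$, the determinant of $c'$ vanishes. The bound on $\lambda(c')$ is immediate.

(ii) After a shift, it suffices to show that $[g_{a+b}]_{a,b<q}$ is positive semidefinite. This is clear if its leading minors $H_1,\dots,H_{q-1}$ are positive. Otherwise let $H_{j+1}$, $j\le q-2$, be the first one to vanish, with $H_0=1$. There is then a monic $P$ of degree $j$ such that $f=P(\mathsf E)g$ vanishes at $0,\dots,j$.

If $f_{b+1}$ were the first non-zero term of $f$, the determinant with columns $0,\dots,j-1,b,b+1$ would be $-H_jf_{b+1}^2<0$. Hence $f\equiv0$. The matrix thus has rank $j$ and a positive definite leading block of order $j$, so it is positive semidefinite. ∎

**Lemma 3.5.** *Let $c_p=\sum_{i\le q}b_i\lambda_i^p+o(\lambda_q^p)$, where $q\ge3$, $\lambda_1>\dots>\lambda_q>0$ and $b_i\ne0$. Suppose that the signs $s_i$ of the $b_i$ are not all equal. If the sequences $c^{[n]}$ have signature $(s_i)$, have finite growth rates, and converge termwise to $c$, then $\lambda(c^{[n]})\to\lambda_1$.*

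*Proof.* Assume $s_1=1$ and fix $j<q$. For $N$ large and then $n$ large, Lemma 2.1 gives a fit of order $j$ to $\mathsf E^Nc^{[n]}$. Its largest node is $\lambda_1+O((\lambda_{j+1}/\lambda_1)^N)$ and has positive weight. By Lemma 3.2,

$$\liminf_n\,s_{j+1}\big(\lambda(c^{[n]})-\lambda_1\big)\ge0.$$

This proves the claim if both signs occur among $s_2,\dots,s_q$.

Otherwise $s_2=s_3=-1$, and $\lambda(c^{[n]})$ is bounded. By Lemma 3.4(i) and (5), $(\mathsf E-\lambda(c^{[n]}))^2c^{[n]}\le0$. Any limit point $\lambda_*$ therefore satisfies $(\mathsf E-\lambda_*)^2c\le0$. Dividing by $c_p$ and letting $p\to\infty$ gives $(\lambda_1-\lambda_*)^2\le0$. ∎

The next proposition is the main step towards the upper bounds.

**Proposition 3.6.** *Let $F$ satisfy (2) and be mixed or negative. There is $\delta>0$ with the following property. Suppose that $G_n\in\mathcal S_m$ converges uniformly to $F$, that $T_n\to\infty$, and that*

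$$\sup_{u\ge0}|S_{G_n}(u\mid T_n)-S(u\mid T_n)|\le\delta\eta,\qquad\eta=\eta(T_n).\tag{6}$$

*Then, for every sequence $0\le u_n=O(T_n)$,*

$$\xi(G_n)-\xi=O(\eta^{1/\kappa}),\qquad\frac{S_{G_n}(u_n\mid T_n)}{S(u_n\mid T_n)}=1+O\big(\eta(1+u_n)^\kappa\big).$$

*Proof.* Increasing $T_n$ by at most one preserves (6), with $\delta$ multiplied by a constant depending only on $F$. We may therefore take $u_n$ to be an integer. Arguing along subsequences, we may also write $T_n=h_n+N_n$, with $N_n$ an integer and $h_n\to h$ in $[t_0,t_0+1]$.

Put $s_i=\operatorname{sign}a_i$. By Lemma 2.1 and (4), for a large fixed $N$ the determinants $\det[S(N+a+b)]_{a,b<j}$, $j\le m$, have the strict signs $s_1\cdots s_j$. Hence $G_n$ satisfies (1) with these signs for large $n$.

Let $\lambda_i=e^{-\alpha_i}$, $w_i=w_i(T_n)$, $c_p=S(p\mid T_n)$ and $\tilde c_p=S_{G_n}(p\mid T_n)$. Uniformly in $p$,

$$c_p=\sum_{i<m}w_i\lambda_i^p+o(\eta\lambda_{m-1}^p),\qquad c_p\asymp\lambda_1^p,\qquad|\tilde c_p-c_p|\le\delta\eta.\tag{7}$$

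Let $d$ be the largest index with $s_d\ne s_{d+1}$. Then $\kappa=2$ exactly when $d=1$.

*Case $d=m-1$.* For small $\delta$, Lemma 2.1 gives fits of orders $m-2$ and $m-1$ to $\tilde c$, with $\varepsilon=O(\eta)$. Both have largest node $\lambda_1+O(\eta)$. Since $u_n\eta\to0$, both fitted sums equal $c_p+O(\eta(1+p)\lambda_1^p)$ for $p\le u_n$. By Lemma 3.2, $\lambda(\tilde c)$ lies between the two largest nodes and $\tilde c_p$ lies between the two sums. Both claims follow.

*Case $d\le m-2$.* Define successively

$$\tilde\lambda_i=\lambda\Big(\prod_{l<i}(\mathsf E-\tilde\lambda_l)\,\tilde c\Big),\qquad i\le d.$$

These numbers do not change if $\tilde c$ is replaced by $(S_{G_n}(h_n+p))_p$, which converges termwise to $(S(h+p))_p$. Induction with Lemmas 3.4(i) and 3.5 shows that $\tilde\lambda_i\to\lambda_i$ for $i\le d$. Indeed, at stage $i$ the signature is $(-1)^{i-1}(s_i,\dots,s_m)$, which is non-constant and has length at least three.

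By Lemma 3.4(i), the sequence $g=s_m\prod_{i\le d}(\tilde\lambda_i-\mathsf E)\tilde c$ has signature $(1,\dots,1)$ of length $m-d$, and $\lambda(g)\le\tilde\lambda_d$. Put

$$R(x)=\prod_{d<i\le m-2}(x-\lambda_i),\qquad f=R(\mathsf E)^2g,\qquad e=(\tilde\lambda_d-\mathsf E)f.$$

Lemma 3.4(ii) gives $(A\mathsf E+B)^2f\ge0$ for all real $A,B$. Thus $f$ is non-negative and log-convex, and $e\ge0$ by (5). The same inequality gives $(\tilde\lambda_d-\mathsf E)e\ge0$. Consequently,

$$0\le e_p\le\tilde\lambda_d^{\,p}e_0\qquad\text{for all }p.\tag{8}$$

Now $e=\Pi(\mathsf E)\tilde c$, where

$$\Pi(x)=s_m(x-\tilde\lambda_d)^2R(x)^2\prod_{i<d}(\tilde\lambda_i-x).$$

Put $z_i=w_i\Pi(\lambda_i)$. By (7), for each fixed $p$,

$$e_p=\sum_{i\le d}z_i\lambda_i^p+O(\eta).$$

Moreover $z_d\le0$ for large $n$, because $s_ds_m=-1$.

We claim that $\max_{i\le d}|z_i|=O(\eta)$. If not, divide by this maximum and pass to a subsequence. We obtain $z^*\ne0$, with $z^*_d\le0$, such that $e_p^*=\sum_{i\le d}z_i^*\lambda_i^p$ satisfies $0\le e_p^*\le\lambda_d^pe_0^*$ for all $p$. These bounds force $z_i^*=0$ for $i<d$, and then $z_d^*\ge0$. So $z^*=0$, a contradiction.

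Since $|z_1|\asymp|\tilde\lambda_1-\lambda_1|^\kappa$ and $\tilde\lambda_1=e^{-1/\xi(G_n)}$, the bound for $\xi(G_n)$ follows. In particular $(\tilde\lambda_1/\lambda_1)^{u_n}\to1$.

Finally let $\Delta=\tilde c-c$. By (7), (8) and the claim, $(\Pi(\mathsf E)\Delta)_p=O(\eta\lambda_1^p)$ for $p\le u_n$. The initial values of $\Delta$ are $O(\eta)$. Solve the recurrence one factor at a time, using

$$(\mathsf E-\mu)x=y\quad\Longrightarrow\quad x_p=\mu^px_0+\sum_{l<p}\mu^{p-1-l}y_l.$$

The zero $\tilde\lambda_1$ of $\Pi$ has multiplicity $\kappa$, and each occurrence costs a factor $1+p$. The other zeros lie in $[0,\lambda_2+o(1)]$ and cost a constant. Hence $\Delta_p=O(\eta(1+p)^\kappa\lambda_1^p)$ for $p\le u_n$. ∎

## 4. Asymptotic results

### 4.1 A confidence set with a data-driven level

Let $F_n$ be the empirical distribution function, and let $k_N$ be the number of observations above $e^N$. Put

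$$D_N(G)=\sup_{u\ge0}|S_{F_n}(u\mid N)-S_G(u\mid N)|,$$

with $D_N=0$ if $k_N=0$.

Following Caeiro et al. (2005), we estimate the higher-order parameters from a much larger number of observations. Let $L=\lfloor\sqrt{\log n}\rfloor$. If $(k_{L+p}/n)_p$ has a fit of order $m-1$ with nodes $e^{-\hat\alpha_i}$, where $0<\hat\alpha_1<\dots<\hat\alpha_{m-1}$, put

$$\hat N=\Big\lfloor\frac{\log n}{2\hat\alpha_{m-1}-\hat\alpha_1}\Big\rfloor.$$

Otherwise put $\hat N=0$.

For $\gamma\in(0,1)$, let $\mathcal C_n$ be the set of all $G\in\mathcal S_m$ such that, for every integer $N\ge L+2m$,

$$2n\|F_n-G\|_\infty^2\le\log\frac4\gamma,\qquad 2k_ND_N(G)^2\le\log\frac{12(1+|N-\hat N|)^2}{\gamma}.\tag{9}$$

The confidence intervals are the convex hulls of $\xi(\mathcal C_n)$ and $Q_n(\mathcal C_n)$. Stochastic bounds for suprema are understood in outer probability.

**Theorem 4.1.** *(i) For every $n$ and every $F\in\mathcal S_m$, we have $\mathbb P_F(F\in\mathcal C_n)\ge1-\gamma$.*

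*(ii) If $F\in\mathcal S_m$ satisfies (2) and is mixed or negative, then*

$$\sup_{G\in\mathcal C_n}|\xi(G)-\xi(F)|=O_p(r_n^{1/\kappa}),\qquad\sup_{G\in\mathcal C_n}|Q_n(G)-Q_n(F)|=O_p(r_n\log^\kappa n).$$

*Proof.* (i) The Kolmogorov distance $D$ for a sample of size $k$ satisfies $\mathbb P(2kD^2>t)\le2e^{-t}$ (Massart, 1990). Fix $N\ge L+2m$, and condition on which observations exceed $e^N$ and on the values of the others. This determines $k_N$ and $\hat N$, while the log-excesses remain independent with survival function $S(\cdot\mid N)$. The probability that (9) fails at $G=F$ is thus at most

$$\frac\gamma2+\frac\gamma6\sum_{i\in\mathbb Z}(1+|i|)^{-2}<\gamma.$$

(ii) Let $N_n=\lfloor\log n/(2\alpha_{m-1}-\alpha_1)\rfloor$, so that $\eta(N_n)\asymp r_n\asymp(nS(N_n))^{-1/2}$. For fixed $p$,

$$k_{L+p}/n=\sum_{i<m}a_ie^{-\alpha_i(L+p)}+O_p(e^{-\alpha_mL}).$$

Lemma 2.1 gives $\hat\alpha_i-\alpha_i=O_p(e^{-(\alpha_m-\alpha_{m-1})L})=o_p(1/\log n)$. Hence $|\hat N-N_n|\le1$ with probability tending to one. By Chebyshev's inequality, $k_N\ge nS(N)/2$ for all $0\le N\le N_n$, outside an event of probability at most $\sum_{N=0}^{N_n}4/(nS(N))\to0$.

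Fix $\varepsilon>0$. By part (i), $F$ satisfies (9) with $\varepsilon$ in place of $\gamma$ with probability at least $1-\varepsilon$. On the intersection of these three events, every $G\in\mathcal C_n$ satisfies $\|G-F\|_\infty\le Cn^{-1/2}$ and, for $L+2m\le N\le N_n$,

$$\sup_{u\geq 0}|S_G(u\mid N)-S(u\mid N)|\le Cr_n(1+N_n-N)e^{-\alpha_1(N_n-N)/2}.\tag{10}$$

The constant $C$ is non-random.

For a sufficiently large fixed integer $M$, (10) implies (6) at $T_n=N_n-M$. Proposition 3.6 applies to every sequence $G_n\in\mathcal S_m$ obeying these bounds and to every $u_n=O(\log n)$. Its conclusions therefore hold uniformly, which proves the claim for $\xi$.

For the quantile, note that $S_G(L+2m)/S(L+2m)=1+o(r_n)$. Multiplying the ratios $S_G(1\mid N)/S(1\mid N)$ and summing (10) gives $S_G(T_n)/S(T_n)=1+O(r_n)$. Let $\psi(y)=\log\sum_ia_ie^{-\alpha_iy}$. By Proposition 3.6 and (2), for any fixed $C'$,

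$$\log S_G(y)=\psi(y)+O(r_n\log^\kappa n),\qquad\log S(y)=\psi(y)+o(r_n),$$

uniformly for $T_n\le y\le C'\log n$. Since $\psi'\to-\alpha_1$ and $Q_n(F)=(\theta/\alpha_1)\log n+O(1)$, inversion gives the result. ∎

### 4.2 Asymptotic comparison with all honest intervals

The following bounds hold at each individual model. They apply even to intervals designed with knowledge of that model.

**Theorem 4.2.** *Let $F$ be regular and $\gamma<1/2$. Let $I_n$ and $J_n$ be confidence intervals for $\xi(G)$ and $Q_n(G)$, with coverage at least $1-\gamma$ at every $G\in\mathcal S_m$.*

*(i) If $F$ is mixed or negative, then for each $\varepsilon>0$ there is $c>0$ such that, for large $n$,*

$$\mathbb P_F\big(|I_n|\ge cr_n^{1/\kappa}\big)\ge1-2\gamma-\varepsilon,\qquad\mathbb P_F\big(|J_n|\ge cr_n\log^\kappa n\big)\ge1-2\gamma-\varepsilon.$$

*(ii) If $F$ is positive, then $\liminf_n\mathbb P_F(\sup I_n=\infty)\ge1-\gamma$, and the same holds for $J_n$.*

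*Proof.* Put $\ell=m-2$ and $\tau=s_{m-1}s_m$. We modify $S$ beyond a point $T\to\infty$, and write $\eta=\eta(T)$ and $w_i=w_i(T)$.

*Step 1: a family of continuations.* For $p\le2\ell$, let

$$c_p=(-1)^pS^{(p)}(T)/S(T)=\sum_{i<m}w_i\alpha_i^p+o(\eta).$$

Lemma 2.1 gives a fit of order $\ell$ with $|v_i-w_i|+|w_i||\mu_i-\alpha_i|=O(\eta)$. Let $P(x)=\prod_{i\le\ell}(x-\mu_i)$. For $i\le\ell$ we have $w_iP(\alpha_i)^2=O(\eta^2/|w_i|)=o(\eta)$. Hence

$$\omega:=c_{2\ell}-\sum_iv_i\mu_i^{2\ell}=(P(\mathsf E)^2c)_0\sim w_{m-1}\prod_{i\le\ell}(\alpha_{m-1}-\alpha_i)^2.$$

Put $\zeta_i=\omega/(v_iP'(\mu_i)^2)$, which tends to zero. For a real parameter $b$, define

$$\phi(x)=x-b-\sum_{i\le\ell}\frac{\zeta_i}{x-\mu_i},\qquad\Phi(x)=\sum_{i\le\ell}\frac{v_i}{x-\mu_i}+\frac{\omega}{P(x)^2\phi(x)}.$$

The poles of $\Phi$ at the $\mu_i$ cancel. For the choices of $b$ below, $\phi$ has distinct positive zeros $\tilde\mu_0,\dots,\tilde\mu_\ell$. Then

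$$\Phi(x)=\sum_{i=0}^\ell\frac{\tilde v_i}{x-\tilde\mu_i},\qquad\tilde v_i=\frac{\omega}{P(\tilde\mu_i)^2\phi'(\tilde\mu_i)}.$$

Define $\tilde S=S$ on $(-\infty,T]$, and

$$\tilde S(T+u)=S(T)\sum_{i=0}^\ell\tilde v_ie^{-\tilde\mu_iu},\qquad u\ge0.$$

Expanding $\Phi$ at infinity gives $\sum_i\tilde v_i\tilde\mu_i^p=c_p$ for $p\le2\ell$. Thus $\tilde S\in C^{2\ell}[t_0,\infty)$. Comparing Laplace transforms gives

$$\tilde S(u\mid T)=B(u)+\omega K(u),\qquad B(u)=\sum_{i\le\ell}v_ie^{-\mu_iu},\tag{11}$$

where $K$ is the convolution on $[0,\infty)$ of the $2\ell+1$ functions $e^{-\mu_iu}$ and $e^{-\tilde\mu_iu}$.

*Step 2: the choice of $b$.* For bounded $b$, the coefficients of the polynomial $P\phi$ differ by $o(1)$ from those of $(x-b)\prod_{i\le\ell}(x-\alpha_i)$. If $b$ stays away from $\alpha_i$, there is therefore a simple real zero $\tilde\mu_i\to\alpha_i$. The equation $\phi(\tilde\mu_i)=0$ and the formula for the residues give

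$$\tilde\mu_i-\mu_i\sim\frac{\zeta_i}{\alpha_i-b},\qquad\tilde v_i\sim w_i.\tag{12}$$

If $b$ stays away from all of $\alpha_1,\dots,\alpha_\ell$, the remaining zero is $\tilde\mu_0=b+o(1)$, with $\tilde v_0\sim\omega/P(b)^2$.

- *Mixed case.* Fix $b\in(\alpha_\ell,\alpha_{m-1})$ if $\tau=1$, and $b>\alpha_{m-1}$ if $\tau=-1$.

- *Positive case.* Choose $b$ so that $\tilde\mu_0$ takes a prescribed value in $(0,\alpha_1/2)$. The estimates above are uniform in that value.

- *Negative case.* Here $\zeta_1<0$. Put $h=\sqrt{-\zeta_1}\asymp\sqrt\eta$, and choose $b$ so that
$$\mu_1-b-\sum_{i\ge2}\frac{\zeta_i}{\mu_1-\mu_i}=-\frac{5h}2.$$
Then $b\to\alpha_1$, so (12) holds for $i\ge2$. Also $\phi(\mu_1+hz)/h\to z-5/2+1/z$, together with its derivative, locally uniformly in $z>0$. The limit vanishes at $1/2$ and $2$, and hence
$$\tilde\mu_1-\mu_1\sim h/2,\quad\tilde v_1\to4/3,\qquad\tilde\mu_0-\mu_1\sim2h,\quad\tilde v_0\to-1/3.\tag{13}$$

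In each case $\tau(\alpha_{m-1}-b)$ is positive and bounded away from zero.

*Step 3: the continuation belongs to $\mathcal S_m$.* For $j\le m-1$, the Cauchy–Binet formula gives

$$W_j[\tilde S](T+u)=S(T)^j\sum_{|I|=j}\ \prod_{i\in I}\tilde v_ie^{-\tilde\mu_iu}\prod_{i,l\in I,\ i<l}(\tilde\mu_i-\tilde\mu_l)^2.$$

We check that, for large $T$, this has the strict sign $s_1\cdots s_j$ for all $u\ge0$. In the positive case every term is positive. In the mixed case the term with the $j$ smallest exponents dominates, uniformly in $u$.

In the negative case, the terms with $1\in I$ have the required sign. Compare any other term with the one obtained by replacing its smallest exponent by $\tilde\mu_1$. The ratio of absolute values is at most $1/4+o(1)$ if the exponent replaced is $\tilde\mu_0$, and $o(1)$ otherwise. Each term with $1\in I$ arises at most once in the first way, and boundedly often in the second. So these terms dominate.

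The same comparison for $j=1$ shows that $-\tilde S'/\tilde S$ is positive and bounded on $[T,\infty)$. Thus $\tilde S=S_G$ for a continuous distribution function $G$, with $\xi(G)=1/\min_i\tilde\mu_i$.

It remains to treat order $m$ across the junction. Let $\psi=\tau\log|W_{m-1}[\tilde S]|$. This function is continuous, convex on $[t_0,T]$ by (3), and affine beyond $T$. We have $\sum_i\tilde\mu_i=b+\sum_i\mu_i$. By Proposition 3.1(ii), the slope of $\psi$ therefore jumps at $T$ by $\tau(\alpha_{m-1}-b)+o(1)>0$. So $\psi$ is convex.

On a compact interval $[t_0,T']$, approximate $\psi$ uniformly by smooth functions $\psi_*$ with $\psi_*''>0$. Consider the differential equation

$$W_{m-1}[f]=s_1\cdots s_{m-1}\,e^{\tau\psi_*},$$

with the initial data of $\tilde S$ at $t_0$. It is linear in the highest derivative $f^{(2\ell)}$. The coefficient of that derivative is $W_\ell[f]$, which does not vanish near $\tilde S$.

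By continuous dependence, for $\psi_*$ close to $\psi$ the solution exists on $[t_0,T']$ and is smooth. It converges to $\tilde S$, with its first $2\ell-1$ derivatives, as $\psi_*\to\psi$. Hence $W_1[f],\dots,W_{m-1}[f]$ have the required strict signs, and by (3) so does $W_m[f]$. Proposition 3.1(i) and a passage to the limit prove (1) for $\tilde S$, since $T'$ is arbitrary.

*Step 4: proof of (i).* By the differentiated expansion and Lemma 2.1, the function $S(u\mid T)-B(u)$ and its derivative are

$$O\big(\eta(1+u)e^{-(\alpha_1-C\eta)u}\big).\tag{14}$$

In the mixed and negative cases, all exponents in $K$ are bounded and at least $\alpha_1-o(1)$. So $K'(u)=O(e^{-3\alpha_1u/4})$. Moreover $-S'(T+u)/S(T)\asymp e^{-\alpha_1u}$. By (11) and (14), the chi-square divergence satisfies

$$\chi^2(G,F)\le CS(T)\eta^2.$$

Take $T=\log n/(2\alpha_{m-1}-\alpha_1)+M$, with $M$ a large constant. Then $\eta\asymp r_n$, and by Pinsker's inequality the two sample laws are within $\varepsilon$ in total variation. Under $F$, an honest interval thus contains both parameter values with probability at least $1-2\gamma-\varepsilon$. It remains to separate these values.

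Consider first $\xi$. In the mixed case $|\zeta_1|\asymp\eta$. By (12), two different admissible values of $b$ give indices that differ by order $\eta$, so one of them is at distance at least $c\eta$ from $\xi(F)$. In the negative case, (13) and $\mu_1-\alpha_1=O(\eta)$ give $|\xi(G)-\xi(F)|\asymp\sqrt\eta$.

For the quantile, take $u=Q_n(F)-T\asymp\log n$. Exactly $\kappa+1$ of the exponents in $K$ are $\alpha_1+O(\sqrt\eta)$. The others exceed $\alpha_1$ by a fixed amount. Hence

$$e^{\alpha_1u}K(u)\sim\frac{u^\kappa}{\kappa!}\prod_\mu(\mu-\alpha_1)^{-1},$$

where the product runs over those other exponents.

In the mixed case this product contains the factor $(b-\alpha_1)^{-1}$, and we again choose between two values of $b$. In the negative case $\omega K$ dominates (14). Either way,

$$|\log\tilde S(Q_n(F))-\log S(Q_n(F))|\ge c\eta\log^\kappa n.$$

Since $-\tilde S'/\tilde S$ is bounded, $|Q_n(G)-Q_n(F)|\ge c'r_n\log^\kappa n$.

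*Step 5: proof of (ii).* We have $K'=K_0-\tilde\mu_0K$, where $K_0$ is the convolution with the factor $e^{-\tilde\mu_0u}$ omitted. Therefore $\|K'\|_1\le2\|K_0\|_1=O(1)$, uniformly in $\tilde\mu_0$. By (11) and (14), the total variation distance between $G$ and $F$ is $O(S(T)\eta)=O(e^{-\alpha_{m-1}T})$.

Choose $T$ with $e^{-\alpha_{m-1}T}=n^{-(1+\theta)/2}$. The sample laws are then at distance $o(1)$, uniformly in $\tilde\mu_0$. For large $n$ we also have $\tilde S(T+u)\ge2n^{-\theta}e^{-\tilde\mu_0u}$. Letting $\tilde\mu_0\downarrow0$ with $n$ fixed sends both $\xi(G)$ and $Q_n(G)$ to infinity. This proves (ii). ∎

## 5. Standard heavy-tailed models

We now consider the four families simulated by Henriques-Rodrigues et al. (2026).

**Proposition 5.1.** *The Fréchet, Burr, generalized Pareto and half-$t$ distributions are regular and mixed for every $m\ge3$ and every $t_0$. They have $s_i=(-1)^{i-1}$ and $\alpha_i=(1-(i-1)\rho)/\xi$, where $\rho<0$ is the second-order parameter.*

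*Proof.* After an increasing affine change of $y$, the density $f=-S'$ is proportional to $e^{-y}\exp(-e^{-y})$ in the Fréchet case. In the other cases it is proportional to $e^{y/\rho}(1+e^{-y})^{-\nu}$ for some $\nu>0$. Expansion in powers of $e^{-y}$ gives (2), with the stated exponents and signs, and permits termwise differentiation.

Let $V_j=-(\log|W_j[f]|)''$, with $V_0=0$. By (3), as long as $V_j>0$,

$$W_{j+1}[f]=-V_jW_j[f]^2/W_{j-1}[f],\qquad V_{j+1}=2V_j-V_{j-1}-(\log V_j)''.$$

Induction gives $V_j=je^{-y}$ in the Fréchet case, and $V_j=j(\nu+j-1)e^{-y}(1+e^{-y})^{-2}$ in the others. So no $W_j[f]$ has a zero.

Finally, $S^{(a)}(y)=\int_y^\infty f^{(a)}(v)\,dv$. Hence

$$W_j[S](y)=\int_y^\infty\det\big[f^{(a)}(y),\dots,f^{(a+j-2)}(y),f^{(a)}(v)\big]_{0\le a<j}\,dv.$$

By Pólya's theorem the integrand has a constant strict sign, so $W_j[S]$ has no zero. ∎

**Corollary 5.2.** *At each of these models, the optimal length of an interval for $\xi$ that is honest over $\mathcal S_m$, at a level $1-\gamma>1/2$, has the exact order*

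$$n^{-(m-2)|\rho|/(1+2(m-2)|\rho|)},$$

*and $\mathcal C_n$ attains it without knowledge of $\rho$. There is also one interval, honest over $\bigcap_m\mathcal S_m$, whose length at each of these models is $O_p(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.*

*Proof.* The first statement follows from Theorems 4.1 and 4.2 and Proposition 5.1. For the second, intersect the sets $\mathcal C_n$ of all orders $m\ge3$, using error probability $2^{2-m}\gamma$ at order $m$. ∎

**Remark 5.3.** The other two cases also occur for simple tails. The shifted Pareto tail $(x-1)^{-1/\xi}$ is positive, and a tail equal to $x^{-1/\xi}(2-e^{1/x})$ for large $x$ is negative. For each $m$, both are regular once $t_0$ is large enough.

## 6. Conclusions and future work

Sign regularity of a given order above a given threshold is enough for finite-sample inference on the EVI and on extreme quantiles, with no bound on the size of the bias. At regular models the attainable accuracy depends on two exponents and on the signs of the coefficients. Mixed signs allow intervals as short, in order, as the error of the nonlinear Lehmer-type estimator of order $m-2$ at its optimal level. When all the correction terms agree in sign, either the exponent of the rate for the EVI is halved or no upper bound is available.

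The coverage is uniform over $\mathcal S_m$, but the bounds on length are asymptotic and their constants depend on $F$. They do not cover expansions with logarithmic terms or with fewer than $m$ non-zero terms. The order $m$ and the threshold $t_0$ must be specified, and the observations are assumed independent. The end points of the intervals are defined by an optimization over $\mathcal S_m$, and their computation and numerical performance remain to be studied.
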